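# The limit of the empirical optimal transport plan for the Euclidean cost in dimension four and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the cost $\|x-y\|$ the optimal transport problem typically has many solutions, and it is not clear whether the optimal matching of two samples estimates any one of them. We prove that the empirical plan converges in probability to a deterministic plan. The marginals are assumed to have bounded, compactly supported densities on $\mathbb R^d$ and to admit an optimal plan that moves all the mass by at least a fixed distance. This includes disjoint supports and translates. Nothing else is needed for $d\ge6$. For $d=4,5$ we also require the bias of the empirical cost to be $O(n^{-2/(d-1)})$, which holds for the $d$-dimensional version of Santambrogio's two-square problem. On each transport ray, the limit is the law of a typical pair in an optimal stationary coupling of two marked Poisson processes. The main step is to show that this law is unique. Dimensions two and three are not covered.

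## 1. Introduction

Statistical theory for optimal transport (OT) plans usually starts from a population problem with a single solution. Consistency of the empirical plan then follows from stability, and the work lies in rates and limit laws. For the Euclidean cost this starting point is missing, and even the law of large numbers has to be established.

To fix notation, let $P,Q$ be probabilities on $\mathbb R^d$, let $\Pi(P,Q)$ be the set of their couplings, and set
$$\mathcal T_p(P,Q)=\min_{\pi\in\Pi(P,Q)}\int\|x-y\|^p\,d\pi(x,y).$$
An *OT plan* will always be a minimizer for $p=1$. We write $P_n,Q_n$ for the empirical measures of independent i.i.d. samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$, and $\pi_n$ for an OT plan between them. Population OT plans move mass along a family of segments, the *transport rays*, and every forward rearrangement inside the rays is optimal [6, 9]. Stability only shows that the limit points of $\pi_n$ belong to this large set.

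The survey of del Barrio, González-Sanz, Loubes and Rodríguez-Vítores ends with a question attributed to Santambrogio [7, Problem 4], [21]. It asks for the limit of $\pi_n$ when $P$ and $Q$ are uniform on $[0,1]^2$ and $[2,3]\times[0,1]$. We study this question for general marginals in higher dimension.

Selection by deterministic approximations is well understood. Strictly convex perturbations of the cost select the plan that is monotone on each ray [3, 6]. Entropic regularization selects a diffuse plan; see Di Marino and Louet [8] and Ley [18] on the line, and Aryan and Ghosal [4] and Nutz and Zhong [20] in higher dimension. These schemes add an explicit secondary functional, which identifies the limit. Sampling perturbs the marginals instead, and even the monotone plan is unstable under perturbations of the marginals [11]. To our knowledge, no convergence theorem for $\pi_n$ was available in the dimensions considered here.

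We work under the following assumption.

**(A)** *$P$ and $Q$ have bounded, compactly supported densities, and for some $\delta>0$ there is an OT plan concentrated on $\{\|x-y\|\ge\delta\}$.*

The second condition holds if the supports are disjoint. It also holds if $Q$ is a nonzero translate of $P$, however much the supports overlap. We assume no smoothness, convexity, connectedness or lower bound on the densities.

**Theorem 1.1.** *Let $d\ge4$ and assume (A). If $d=4$ or $d=5$, assume also that*
$$\mathbb E[\mathcal T_1(P_n,Q_n)]-\mathcal T_1(P,Q)=O\big(n^{-2/(d-1)}\big).\tag{B}$$
*Then there is a deterministic OT plan $\pi_\infty$ between $P$ and $Q$ such that $\pi_n\to\pi_\infty$ weakly, in probability. This plan gives mass zero to the graph of every Borel map.*

Theorem 2.4 identifies $\pi_\infty$. It is singular with respect to the monotone plan, and it leaves none of the mass common to $P$ and $Q$ in place. The uniform laws on $[0,1]^d$ and $[2,3]\times[0,1]^{d-1}$ satisfy the hypotheses for every $d\ge4$. Our method does not apply for $d=2,3$, so it does not cover the planar formulation in [7].

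The proof magnifies a tube of width $n^{-1/(d-1)}$ around a typical ray. The samples become two Poisson processes in $\mathbb R^{d-1}$, marked by the position along the ray. For transport from Lebesgue measure to a Poisson process, Huesmann and Sturm [13] proved that the optimal stationary coupling is unique; see also [14]. Their argument uses the absolute continuity of one marginal. Between two point processes, optimal couplings could differ along infinite alternating paths, and most of our work concerns these paths. The issue is analogous to asymptotic essential uniqueness in the random assignment problem [2].

Section 2 describes the local problem and states the results. Section 3 lists some remaining questions. Complete proofs are in the Supplementary Material after the references.

## 2. Limit theorems for the empirical plan

Throughout, $k=d-1$.

### 2.1. Coordinates along transport rays

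Fix a 1-Lipschitz function $\varphi$ on $\mathbb R^d$ with $\mathcal T_1(P,Q)=\int\varphi\,d(Q-P)$, and put
$$\bar c(x,y)=\|x-y\|-\varphi(y)+\varphi(x)\ge0.$$
A ray is a maximal segment, inside a fixed ball containing both supports, along which $\varphi$ increases at unit speed. The decomposition in the next lemma is classical [6, 9]. A transversal second-order expansion also underlies the entropic results [4, 20].

**Lemma 2.1.** *Assume (A). There are a bounded Borel set $Z\subset\mathbb R^k$ and, for $z\in Z$, affine parametrizations $\rho_z:I_z\to\mathbb R^d$ of relative interiors of rays, oriented by $\varphi$, such that $(s,z)\mapsto\rho_z(s)$ is injective and Lipschitz and its image carries $P$ and $Q$. Write $s(x),z(x)$ for the coordinates of a point of this image.*

1. *Under $P$ and $Q$ the coordinates have bounded, compactly supported densities. Their laws are $\mu_z(ds)\,m(z)dz$ and $\nu_z(dt)\,m(z)dz$, with the same $m$. For $m$-a.e. $z$, some coupling of $\mu_z$ and $\nu_z$ is concentrated on $\{t-s\ge\delta_0\}$, where $\delta_0=\delta/\sqrt d$.*

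2. *For $m$-a.e. $z$ there are symmetric matrices $A=A_z>0$ and $H=H_z$, with $A+sH>0$ for $s\in I_z$, such that the following holds for each $R$ as $\epsilon\to0$. Uniformly over points with coordinates $(s,z+\epsilon a)$ and $(t,z+\epsilon b)$, where $|a|,|b|\le R$,*
$$\epsilon^{-2}\bar c(x,y)=\frac{(b-a)^\top(A+sH)A^{-1}(A+tH)(b-a)}{2(t-s)}+o(1)\quad\text{if }t-s\ge1/R,\tag{2.1}$$
*and $\bar c(x,y)\ge1/R$ for small $\epsilon$ if $t-s\le-1/R$. The function $\Lambda_z(s)=s(A+sH)^{-1}$ is integrable under $\mu_z+\nu_z$, and $\Lambda_z'\ge c_0\mathrm I_k$ for some $c_0>0$.*

3. *If $s(y)-s(x)\ge\delta_0/2$, then $\bar c(x,y)\le C|z(x)-z(y)|^2$.*

4. *There are compact sets $F$, with $P(F)$ and $Q(F)$ arbitrarily close to one, such that $\bar c(x,y)\ge c_F|z(x)-z(y)|^2$ on $F\times F$ for some $c_F>0$.*

A direct computation gives
$$(\Lambda_z(t)-\Lambda_z(s))^{-1}=(A+sH)A^{-1}(A+tH)/(t-s).$$
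Thus the local cost in (2.1) is determined by the increments of a single matrix function.

### 2.2. The local problem

We now drop the index $z$. Let $\mu,\nu$ be probabilities with densities on a bounded open interval $I$, which admit a coupling concentrated on $\{t-s\ge\delta_0\}$. Let $\Lambda$ be a $C^1$ function from $I$ to the symmetric $k\times k$ matrices, with $\Lambda'\ge c_0\mathrm I_k$ and $\int|\Lambda|\,d(\mu+\nu)<\infty$.

Let $\omega=(\xi,\eta)$ be a pair of independent Poisson processes on $I\times\mathbb R^k$, with intensities $\lambda\,\mu(ds)\,da$ and $\lambda\,\nu(dt)\,db$, where $\lambda>0$. A point $x=(s,a)$ of $\xi$ is a *source* with *mark* $s$ and *position* $a$. A point $y=(t,b)$ of $\eta$ is a *target*. The cost is
$$c(x,y)=\tfrac12(b-a)^\top(\Lambda(t)-\Lambda(s))^{-1}(b-a)\quad\text{if }s<t,\tag{2.2}$$
and $c(x,y)=\infty$ otherwise.

A *stationary coupling* is a random doubly stochastic matrix $\gamma$ on $\xi\times\eta$ such that the law of $(\omega,\gamma)$ is invariant under translations of $\mathbb R^k$. Set
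$$\langle\gamma,f\rangle=\frac1\lambda\,\mathbb E\sum_{x\in\xi:\ a\in[0,1]^k}\ \sum_{y\in\eta}\gamma(x,y)f(x,y).$$
The *cost* of $\gamma$ is $\langle\gamma,c\rangle$, and $\gamma$ is *optimal* if it minimizes the cost among stationary couplings. Its *mark law* is the coupling of $\mu$ and $\nu$ given by $E\mapsto\langle\gamma,\mathbb I_{\{(s,t)\in E\}}\rangle$. We call $\gamma$ *cyclically monotone* if $\sum_ic(x_i,y_i)\le\sum_ic(x_i,y_{i+1})$ for every finite cyclic list of pairs with $\gamma(x_i,y_i)>0$.

**Theorem 2.2.** *Let $k\ge3$, and suppose that a cyclically monotone stationary coupling of finite cost exists. Then optimal stationary couplings exist, and they all have the same mark law $\kappa$. Every cyclically monotone stationary coupling of finite cost also has mark law $\kappa$. This law does not depend on $\lambda$, and $\kappa\ll\mu\otimes\nu$.*

The proof has two parts. First, the shears
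$$(s,a)\longmapsto(s,a-\Lambda(s)\theta),\qquad\theta\in\mathbb R^k,\tag{2.3}$$
preserve the Poisson law, cyclical monotonicity and the marks. We show that a suitable shear makes any ergodic cyclically monotone coupling of finite cost optimal.

Second, after averaging given $\omega$, two optimal couplings can differ only along bi-infinite paths. This is a counting argument of Burton–Keane type [5]; compare [16] for the monomer–dimer model. We exclude such paths by moving the sources without changing their law. Independent Gaussian moves exclude two or more paths. A single path requires coherent moves on large boxes, an idea that comes from the Imry–Ma argument as developed by Aizenman and Wehr [1].

The restriction on $k$ cannot simply be dropped. For $k\le2$, every stationary matching of two independent Poisson processes has infinite mean squared length [12].

### 2.3. The role of the bias

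Since $\int\varphi\,d(Q_n-P_n)$ is an unbiased estimator of $\mathcal T_1(P,Q)$, an empirical OT plan satisfies
$$\mathbb E\int\bar c\,d\pi_n=\mathbb E[\mathcal T_1(P_n,Q_n)]-\mathcal T_1(P,Q).\tag{2.4}$$
Condition (B) therefore says that the magnified cost per point stays bounded.

**Proposition 2.3.** *Under (A), condition (B) holds in each of the following cases.*

1. *$d\ge6$.*
2. *$d\ge4$, a hyperplane strictly separates the supports, and, under an OT plan, the point where $[x,y]$ crosses this hyperplane has a law supported on a convex body of the hyperplane, with a Hölder density bounded away from zero there.*

This improves on the bound $n^{-2/d}$ for disjoint convex supports [19], because only the $k$ transversal coordinates need to be matched accurately. It is in the spirit of lower complexity adaptation [15].

### 2.4. The limit plan

**Theorem 2.4.** *Let $d\ge4$ and assume (A) and (B). For $m$-a.e. $z$, Theorem 2.2 applies to $(\mu_z,\nu_z,\Lambda_z)$. Let $\kappa_z$ be the resulting mark law, and define*
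$$\pi_\infty=\int\big((\rho_z,\rho_z)\sharp\kappa_z\big)\,m(z)\,dz,\tag{2.5}$$
*where $\sharp$ denotes push-forward. Let $\pi_n\in\Pi(P_n,Q_n)$ be any measurably chosen plans with*
$$\int\|x-y\|\,d\pi_n\le\mathcal T_1(P_n,Q_n)+\delta_n,$$
*where $\delta_n=o(n^{-2/(d-1)})$ is deterministic. Then $\pi_n\to\pi_\infty$ weakly, in probability.*

**Remark 2.5 (two cubes).** Let $d\ge4$, and let $P,Q$ be uniform on $[0,1]^d$ and $[2,3]\times[0,1]^{d-1}$. The rays are parallel to the first axis, and Proposition 2.3(2) applies. The limit is the law of $((S,W),(T,W))$, where $W$ is uniform on $[0,1]^{d-1}$ and independent of $(S,T)\sim\kappa$. Here $\kappa$ is the mark law of any optimal stationary coupling between unit Poisson processes on $[0,1]\times\mathbb R^{d-1}$ and $[2,3]\times\mathbb R^{d-1}$, for the cost $|b-a|^2/(t-s)$. In particular, $(S,T)$ has a joint density.

## 3. Open problems

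Formula (2.5) characterizes the limit through a variational problem. It does not give it in closed form.

**Problem 1.** Can the density of $\kappa$ be computed for the two cubes? Does $\pi_\infty$ differ from the entropic limit of [4, 20]?

Our compactness argument needs a bounded cost per point. Without such a bound, the tubes would have to follow the empirical rays.

**Problem 2.** Can (B) be removed for $d=4,5$? Does $\pi_n$ converge for $d=3$?

## Supplementary Material

### Proof of Lemma 2.1

*Coordinates.* Let $o$ lie on a ray with unit direction $e$, at distance at least $\tau$ from both ends. Compare $\varphi(x)$ with $\varphi(o\pm\tau e)$ and use $\|h+\tau e\|\le\tau+e\cdot h+\|h\|^2/(2\tau)$. This gives
$$|\varphi(x)-\varphi(o)-e\cdot(x-o)|\le\|x-o\|^2/(2\tau),\qquad x\in\mathbb R^d.\tag{S.1}$$
Hence $\nabla\varphi(o)=e$, the point $o$ lies on no other ray, and $e$ is $C/\tau$-Lipschitz on the set of such points.

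By (A), rays of length at least $\delta$ carry $P$ and $Q$. Such a ray has $|e_i|\ge d^{-1/2}$ for some $i$, and its middle half then meets a hyperplane $\{x_i=l\delta_0/2\}$ with $l\in\mathbb Z$. Assign the ray to the first such hyperplane, and record the sign of $e_i$. This produces finitely many Borel families.

After a rigid motion, the rays of one family are $\rho_z(s)=(s,z+sv(z))$. Here $v$ is Lipschitz and $L(v):=\sqrt{1+|v|^2}\le\sqrt d$. With $w(z)=\varphi(0,z)$, (S.1) gives
$$\varphi(\rho_z(s))=w(z)+sL(v(z)),\qquad|w(z')-w(z)-\nabla L(v(z))\cdot(z'-z)|\le C|z'-z|^2\tag{S.2}$$
for labels $z,z'$ of the family. The ends of these rays are Lipschitz images of two graphs over the labels, so they form a null set. We form $Z$ by translating the label sets of the families to mutual distance at least one. The computations below take place in one family.

By Whitney's theorem [22, Chapter VI], $w$ extends from the labels to a $C^{1,1}$ function with $\nabla w=\nabla L(v)$ on the labels. Almost every label $z$ is a density point at which $\nabla w$ is differentiable. There we set $H=\nabla^2w(z)$ and $A=\nabla^2L(v(z))$. The derivative of $v$ along the labels is then $A^{-1}H$.

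For $s<0$ in $I_z$, we have $w(z')\le\varphi(\rho_z(s))+\|\rho_z(s)-(0,z')\|$ for all labels $z'$, with equality at $z'=z$. Since $z$ is a density point, this gives $H\le A/|s|$. The corresponding lower bound treats $s>0$. Thus $A+sH\ge0$ on $I_z$. The inequality is strict because $I_z$ is open and $A>0$.

*Part 1.* Let $p$ be the density of $P$. By the area formula, the coordinates have the bounded density
$$p(\rho_z(s))\det(\mathrm I_k+sA^{-1}H),\qquad s\in I_z,\tag{S.3}$$
and similarly for $Q$. The plan in (A) pairs points of the same ray with $t-s\ge\delta_0$. Disintegrating it proves the remaining claims.

*Parts 2 and 3.* Let $x=\rho_{z_1}(s)$ and $y=\rho_{z_2}(t)$ with $s<t$. Write $v_i=v(z_i)$, $\Delta=z_2-z_1$ and $\Delta v=v_2-v_1$. By (S.2),
$$\bar c(x,y)=(t-s)\Big[L\Big(v_1+\frac{\Delta+t\Delta v}{t-s}\Big)-L(v_1)\Big]-[w(z_2)-w(z_1)]-t[L(v_2)-L(v_1)].$$
The first-order terms cancel. This proves part 3 within a family, and part 3 is trivial for different families.

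In the setting of part 2, $\Delta v=A^{-1}H\Delta+o(\epsilon)$. The second-order terms equal $\frac12\Delta^\top K\Delta+o(\epsilon^2)$, where
$$K=\frac{(A+tH)A^{-1}(A+tH)}{t-s}-H-tHA^{-1}H=\frac{(A+sH)A^{-1}(A+tH)}{t-s}.$$
This is (2.1). If instead $t<s$, then $\bar c(x,y)\ge2(s-t)-O(\epsilon)$.

The derivative $\Lambda_z'=(A+sH)^{-1}A(A+sH)^{-1}$ is bounded below. The product $|\Lambda_z(s)|\det(A+sH)$ is bounded by Cramer's rule, so (S.3) gives the integrability of $\Lambda_z$.

*Part 4.* By Lusin's theorem, choose a compact set $F$ of nearly full mass on which $z(\cdot)$ is continuous, and whose points are at distance at least some $\tau>0$ from the ends of their rays. For $x,y\in F$, let $e_1,e_2$ be the directions of their rays, and write $y-x=\ell e$ with $\ell\ge0$ and $\|e\|=1$. The Lipschitz bound between $x-\tau e_1$ and $y+\tau e_2$ gives
$$\bar c(x,y)\ge2\tau+\ell-\|\tau e_1+\ell e+\tau e_2\|\ge\frac{\tau^2\|e_1-e_2\|^2+\tau\ell\|e-e_1\|^2}{2(2\tau+\ell)}.$$
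So the directions of the two rays differ by $O(\sqrt{\bar c})$, and $y$ is within $O(\sqrt{\bar c})$ of the line containing the ray of $x$. If the rays belong to the same family, their labels therefore differ by $O(\sqrt{\bar c})$. If they belong to different families, then $\bar c(x,y)>0$, and compactness gives a uniform lower bound. $\square$

### Proof of Proposition 2.3

By (2.4), it suffices to find a matching whose average $\bar c$-cost has mean $O(n^{-2/k})$.

For part 1, draw $Y_i'$ so that the pairs $(X_i,Y_i')$ are i.i.d. from the plan in (A), independently of $(Y_i)$. Split the range of $s$ into finitely many intervals of length $\delta_0/2$. Let $\hat z(y)$ be $z(y)$ plus a vector that depends on the interval containing $s(y)$, chosen so that different intervals give values at distance at least one. Lemma 2.1(3) and the boundedness of $\bar c$ give
$$\bar c(X_i,Y_j)\le C|\hat z(Y_i')-\hat z(Y_j)|^2.$$
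The points $\hat z(Y_i')$ and $\hat z(Y_j)$ form two samples from one compactly supported law on $\mathbb R^k$. For $k\ge5$, the mean $\mathcal T_2$-cost between such a law and its empirical measure is $O(n^{-2/k})$ [10]. The triangle inequality for $\mathcal T_2^{1/2}$ concludes.

For part 2, let $o,o'$ be the points where the rays of $x=X_i$ and $y=Y_j$ cross the hyperplane. Their distances from the supports, and hence from the ends of the rays, are bounded below. By (S.1),
$$\bar c(x,y)\le\bar c(x,o')+\bar c(o',y)=\bar c(x,o')\le C\|o-o'\|^2.$$
The crossing points again form two samples from one law. Under the stated assumption on this law, the same rate holds for all $k\ge3$ [7, Theorem 1.1]. $\square$

### Proof of Theorem 2.2

*Reductions and notation.* Put $F(r)=(\mu-\nu)((-\infty,r])$. Every coupling of $\mu,\nu$ on $\{s<t\}$ gives mass $F(r)$ to $\{s<r<t\}$. A stationary coupling of finite cost therefore only pairs marks in the same component of $\{F>0\}$. These components have length at least $\delta_0$, so the problem splits into finitely many problems of the same type.

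We may thus assume that there is one component $(r_-,r_+)$. Then sources have $s\le r_+-\delta_0$ and targets have $t\ge r_-+\delta_0$. A dilation of $\mathbb R^k$ multiplies $c$ by a constant, so we may also take $\lambda=1$.

Write $K(s,t)=(\Lambda(t)-\Lambda(s))^{-1}$. We have
$$|K(s,t)|\le\frac C{t-s},\qquad\text{and}\qquad|K(s,t)|\le C(1+c(x,y))\ \text{ if }|b-a|\ge1.\tag{S.4}$$
For the second bound we may assume $t-s\le\delta_0/2$. Both marks then lie in a fixed compact subinterval of $I$, where $c$ is comparable to $|b-a|^2/(t-s)$. Also, $|b-a|^2\le2c\,|\Lambda(t)-\Lambda(s)|$. Hence finite cost implies $\langle\gamma,|b-a|\rangle<\infty$.

For quantities attached to sources, write $\langle f\rangle=\mathbb E\sum_{a\in[0,1]^k}f_x$, which is the mean under the Palm law. We use the mass transport principle: under a stationary transport rule, the expected mass sent from the unit cube equals the expected mass received there. In particular, a stationary doubly stochastic kernel on the sources preserves the Palm law [17]. A *factor* is a jointly stationary object that is a measurable function of $\omega$.

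A *potential* is a real function $u$ on $\xi\cup\eta$, taken modulo constants, whose *slack*
$$\sigma(x,y)=c(x,y)-u(y)+u(x)$$
is nonnegative. It is *tight* on $\gamma$ if $\sigma=0$ wherever $\gamma>0$. Given $\gamma$, put $\chi_x=1+\sum_y\gamma(x,y)c(x,y)$.

**Lemma S.1.** *Let $(\omega,\gamma,u)$ be stationary, with $\gamma$ of finite cost and $u$ tight on $\gamma$. There is a translation-equivariant choice of sources $x_q$, $q\in\mathbb R^k$, such that $U(q)=u(x_q)$ satisfies*
$$\mathbb E|U(q)-U(0)|\le C(1+|q|).$$

*Proof.* Call a source *regular* if $s<r_-+\delta_0/2$ and $|\Lambda(s)|\le T$. For large $T$, regular sources have positive intensity. Put $r_0=r_-+3\delta_0/4$. For a regular source $x$ and any target $y$, formula (2.2) gives
$$c(x,y)=\min_{q\in\mathbb R^k}\big\{c(x,(r_0,q))+c((r_0,q),y)\big\}.$$
The minimizer satisfies $|q-a|^2\le Cc(x,y)$. Using the same $q$ for another regular source $x'$ yields $c(x',y)-c(x,y)\le C|q-a'|^2$. Averaging over the partners of $x$ and using tightness, we get
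$$u(x)-u(x')\le C(|a-a'|^2+\chi_x).$$

Let $x_q$ minimize $|a-q|^2+\chi_x$ among regular sources, with ties broken lexicographically, and let $\Xi(q)$ be the minimum. Then
$$|U(q)-U(q')|\le C\big(|q-q'|^2+\Xi(q)+\Xi(q')\big).$$
If $\Xi(0)>2r^2$, every regular source in the ball $B_r$ has $\chi_x>r^2$. Outside an event of probability $Ce^{-c_1r^k}$, there are at least $c_1r^k$ regular sources in this ball. By Markov's inequality,
$$\mathbb P(\Xi(0)>2r^2)\le Ce^{-c_1r^k}+C\langle\mathbb I_{\{\chi>r^2\}}\rangle.$$
Thus $\mathbb E\Xi(0)<\infty$. Summing over steps of length at most one gives the claim. $\square$

**Lemma S.2.** *Let $\gamma_0$ be an ergodic, cyclically monotone stationary coupling of finite cost. Then some optimal coupling has the same mark law as $\gamma_0$. Moreover, if $e_*$ is the optimal cost, there is a factor potential $u^\omega$ whose slack satisfies*
$$\langle\gamma,\sigma^\omega\rangle=\langle\gamma,c\rangle-e_*\tag{S.5}$$
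*for every stationary coupling $\gamma$ of finite cost.*

*Proof.* **Step 1: a stationary potential.** Draw an arc $x\to y$ of weight $c(x,y)$ whenever $s<t$, and an arc $y\to x$ of weight $-c(x,y)$ whenever $\gamma_0(x,y)>0$.

This graph is strongly connected. Indeed, let $s_*$ be the infimum of the source marks reachable from a given vertex. All targets with $t>s_*$ are reachable. By ergodicity, the marks of the pairs used by $\gamma_0$ are dense in the support of its mark law. If $s_*>r_-$, then $F(s_*)>0$, so some used pair has $s<s_*<t$. This contradicts the definition of $s_*$. Hence all targets, and then all sources, are reachable.

By cyclical monotonicity the graph has no negative cycle. The infimal path weight from a root is therefore a finite potential that is tight on $\gamma_0$. Path weights also bound the differences of every tight potential. So, for each $(\omega,\gamma_0)$, the tight potentials form a compact set for pointwise convergence modulo constants.

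Translate $(\omega,\gamma_0,u)$ by a uniform point of a growing cube, take a limit in law, and pass to an ergodic component. This gives a stationary ergodic triple with the same $(\omega,\gamma_0)$-marginal.

**Step 2: removing the slope.** Take $U$ from Lemma S.1. For each coordinate vector $e_i$, the ratio $(U(ne_i)-U(0))/n$ converges in $L^1$ by the ergodic theorem. By Lemma S.1 its limit is invariant under all translations, so it is a constant $\theta_i$. Adding increments along the axes gives
$$\mathbb E|U(q)-U(0)-\theta\cdot q|=o(|q|).$$

Apply the shear (2.3) to sources and targets. The law of $\omega$ is unchanged, and the cost of a pair becomes
$$c(x,y)-\theta\cdot(b-a)+\tfrac12\theta^\top(\Lambda(t)-\Lambda(s))\theta.$$
Give the image of a point $(s,a)$ the potential $u(s,a)-\theta\cdot a+\frac12\theta^\top\Lambda(s)\theta$, and replace $U(q)$ by $U(q)-\theta\cdot q$. Slacks and marks are unchanged, and the cost remains finite.

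We keep the old notation for the new objects. Now $u$ and $U$ are jointly stationary modulo a common constant, and $\mathbb E|U(q)-U(0)|=o(|q|)$. Consequently, in Palm probability,
$$D_r(x):=\frac1{|B_r|}\int_{B_r(a)}|U(q)-u(x)|\,dq=o(r).\tag{S.6}$$

**Step 3: duality.** Let $\gamma$ be a stationary coupling of finite cost, realized independently of $(\gamma_0,u,U)$ given $\omega$. Under the Palm law, start at the source $x_0$ at the origin. Move from $x_j$ to a target $y_j$ drawn from $\gamma(x_j,\cdot)$, and then to a source $x_{j+1}$ drawn from $\gamma_0(\cdot,y_j)$. The configuration seen from $x_j$ is a stationary sequence, and
$$u(x_{j+1})-u(x_j)=c(x_j,y_j)-\sigma(x_j,y_j)-c(x_{j+1},y_j).$$
The positive part of this increment is integrable. By Birkhoff's theorem, $(u(x_j)-u(x_0))/j$ converges a.s., and its limit has mean $\langle\gamma,c\rangle-\langle\gamma,\sigma\rangle-\langle\gamma_0,c\rangle$.

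The steps have finite mean length, so $|a_j|/j$ is bounded in probability. If $|a_j|\le Rj$, then
$$|u(x_j)-u(x_0)|\le D_j(x_j)+(R+1)^kD_{(R+1)j}(x_0).$$
Since $D_j(x_j)$ has the law of $D_j(x_0)$, (S.6) shows that the limit is zero. Hence
$$\langle\gamma,\sigma\rangle=\langle\gamma,c\rangle-\langle\gamma_0,c\rangle.\tag{S.7}$$
Thus the sheared coupling $\gamma_0$ is optimal.

Taking $\gamma=\mathbb E[\gamma_0\mid\omega]$ in (S.7) shows that $u$ is tight on this factor. By the connectivity argument of Step 1, each difference of $u$ is then bounded by a finite function of $\omega$. So $u^\omega=\mathbb E[u\mid\omega]$ is a well-defined potential. Conditional independence turns (S.7) into (S.5). $\square$

**Lemma S.3.** *Under the hypothesis of Theorem 2.2, there is at most one optimal factor coupling.*

*Proof.* Passing to an ergodic component of the given coupling, we obtain $u=u^\omega$ from Lemma S.2. Suppose that $\gamma_1\ne\gamma_2$ are optimal factors. Put $j=\gamma_1-\gamma_2$ and $\gamma=(\gamma_1+\gamma_2)/2$. By (S.5), $u$ is tight on $\gamma$.

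**Step 1: paths.** On a cycle of tight pairs, the alternating sum of the costs vanishes. Given the marks, this sum is a nonzero polynomial in the positions, so a.s. there is no such cycle. The pairs with $j\neq0$ therefore form a forest. It has no leaves, because the rows and columns of $j$ sum to zero. Counting in large cubes shows that its edge intensity is at most its vertex intensity. Hence all its vertices have degree two.

The forest is thus a union of bi-infinite paths. Along each of them $j$ alternates in sign and has constant modulus. Choose $j_0>0$ such that paths with $|j|\ge2j_0$ exist, and discard the others. Then $\gamma\ge j_0$ on the remaining paths. By ergodicity, their number is a.s. constant.

A source $x$ on a path has two neighbours, $y_x^+$ with $j>0$ and $y_x^-$ with $j<0$. Orient the path from $y_x^-$ to $y_x^+$, and put
$$g_x=\nabla_ac(x,y_x^+)-\nabla_ac(x,y_x^-).$$
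Almost surely $g_x\ne0$, again because the positions are generic. Set $g_x=0$ off the paths.

**Step 2: moving the sources.** Given a tiling of $\mathbb R^k$ by cubic *cells* and a number $T$, call a source $(s,a)$ *free* if no target within distance one of its cell has a mark in $(s,s+1/T)$. This property depends only on $s$, on the cell and on $\eta$. Each source is free once $T$ is large enough.

For a free source put $f_x=\sum_y\gamma(x,y)\nabla_ac(x,y)$. By (S.4) and $|\nabla_ac|^2\le2|K|c$,
$$|f_x|+|g_x|+\sum_y\gamma(x,y)|K(s,t)|\le C\chi_x,\tag{S.8}$$
where $C$ depends on $T$ and $j_0$. Recall that $\langle\chi\rangle<\infty$.

Suppose that free sources are moved inside their cells by jointly stationary vectors $h_x$, that $h_x=0$ for the other sources, and that the new configuration $\omega'$ has the law of $\omega$. Carry $\gamma$ along with the points. Let $c',u',\sigma'$ be the cost, factor potential and slack of $\omega'$. Applying (S.5) to $\omega'$ gives
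$$\langle\gamma,\sigma'\rangle=\langle\gamma,c'-c\rangle\le\langle f\cdot h\rangle+C\langle\chi|h|^2\rangle.$$
Put $V=u'-u$ on the targets. Subtract the definitions of the two slacks, and use $\sigma=0$ and $\gamma\ge j_0$ on the paths. For sources on the paths we obtain
$$V(y_x^+)-V(y_x^-)=g_x\cdot h_x+R_x,\qquad\langle|R|\rangle\le j_0^{-1}\langle f\cdot h\rangle+C\langle\chi|h|^2\rangle,\tag{S.9}$$
with $R_x=0$ off the paths. We now contradict (S.9), using a different move according to the number of paths.

**Step 3: two or more paths.** Take unit cells with an independent uniform offset. Consider the pairs of targets that lie on different paths, are at distance at most $T$, and are each followed on their path by a free source with $|g_x|\ge1/T$. For large $T$ these pairs have positive intensity. Give them i.i.d. labels, and keep a pair if its label is smaller than those of all the pairs it meets. The kept pairs, called *candidates*, are disjoint and have intensity $\rho>0$.

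Retain each candidate independently with probability $\beta$, and call the retained ones *links*. By mass transport, a path containing one end of a link contains infinitely many in both directions. These ends cut such paths into finite *segments*, with two segments starting at each link.

Put $\epsilon=\tau\sqrt\beta$. We shall choose first $\tau$ and then $\beta$ small, and constants depend on neither. Let $\zeta_x$ be i.i.d. standard Gaussian vectors, independent of everything else. Let $h_x^0=\epsilon\zeta_x$ for free sources and $h_x^0=0$ otherwise. Set $h_x=h_x^0$ if this move stays in the cell, and $h_x=0$ if it does not. This symmetric kernel preserves the uniform law on a cell, so $\omega'$ has the law of $\omega$.

Averaging over the offset gives $\langle\chi|h-h^0|\rangle\le C\epsilon^2$, and $\langle f\cdot h^0\rangle=0$. Thus (S.9) becomes
$$V(y_x^+)-V(y_x^-)=g_x\cdot h_x^0+R_x',\qquad\langle|R'|\rangle\le C\epsilon^2.$$
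For a segment $S$, let $G_S=\sum_{x\in S}g_x\cdot h_x^0$. Given everything except $(\zeta_x)$, these variables are independent centered Gaussians. We record three facts, in which fractions are ratios of intensities.

* The candidate ends on one path belong to distinct candidates. Their number in a typical segment, counting its start but not its end, is therefore geometric with parameter $\beta$. So, apart from a fraction $1/100$ of the segments, $G_S$ has conditional standard deviation at least $\tau/(10T)$.
* Segments have intensity $2\rho\beta$. By Markov's inequality, apart from a fraction $1/100$ of them, $\sum_{x\in S}|R_x'|\le C\tau^2$.
* As $\epsilon\to0$, $\omega'$ tends to $\omega$ in probability and has the same law and the same targets. Since $u^\omega$ is a measurable function of $\omega$, Lusin's theorem gives $V(y)-V(y')\to0$ in probability for each pair of targets. The thinning is independent of $V$. Hence the fraction of links $\{y,y'\}$ with $|V(y)-V(y')|>\tau^2$ tends to zero with $\beta$.

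Locate each link at its lexicographically first end, and let $\widetilde V$ be the value of $V$ there. Call a segment *good* if the standard deviation bound holds and
$$\big|G_S-\widetilde V(\text{final link of }S)+\widetilde V(\text{initial link of }S)\big|\le C_1\tau^2.$$
For a suitable $C_1$ and small $\beta$, at least $97\%$ of the segments are good.

Let $N$ be the number of links in a large cube, and let $N_g\le2N$ be the number of good segments joining two of them. If the cube is large enough, $\mathbb EN_g\ge1.9\,\mathbb EN$. It follows that
$$\mathbb E\big[N\,\mathbb I_{\{N_g\ge3N/2\}}\big]\ge0.8\,\mathbb EN.\tag{S.10}$$

Now condition on everything except $(\zeta_x)$, with $N\ge1$. Fix $\lceil3N/2\rceil$ segments that join these links and satisfy the standard deviation bound. There are at most $4^N$ choices. If they are all good, the vector $(G_S)$ is within distance $C_1\tau^2\sqrt{2N}$ of the space of increments of functions on the $N$ links.

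This fixed subspace has codimension $l\ge N/2$. The projection of $(G_S)$ on its orthogonal complement has covariance at least $(\tau/10T)^2\mathrm I_l$. Bounding the Gaussian density by its maximum and using the volume of a ball in $\mathbb R^l$, we find that the event has probability at most $(C\tau)^l$. For small $\tau$, the conditional probability of $\{N_g\ge3N/2\}$ is therefore at most $4^N(C\tau)^{N/2}\le1/2$. This contradicts (S.10).

**Step 4: exactly one path.** We first construct a local move that is correlated with $g$. Take a large cell, and condition on $\eta$ and on the sources in the cell. By (S.8), the vectors $g_x$ of these sources are conditionally integrable. By martingale convergence, their conditional means are not all a.s. zero if the cell is large enough. Fix such a cell size.

Choose $T$ and $l$ so that the conditional means remain nontrivial on the event that the cell has exactly $l$ sources, all free. Order these sources by their marks. Given the marks and $\eta$, their positions are independent and uniform in the cell. Testing against product functions, we find a vector field $\alpha=(\alpha_x)$ with
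$$\mathbb E\sum_{x\text{ in the cell}}\alpha_x\cdot g_x=1.\tag{S.11}$$
This field vanishes off the above event. It is the product of a bounded function of $\eta$ and the source marks with a smooth, compactly supported function of the $l$ positions in the open cell.

Let $\Phi_t$ be the flow of $\alpha$ on the positions. It moves a source by $t\alpha_x+O(t^2)$. Its Jacobian is $1+O(|t|)$ uniformly, and has conditional mean one. We define $\alpha$ and $\Phi_t$ in the other cells by translation.

Tile $\mathbb R^k$, with an independent uniform offset, by *blocks* of side $r$, each made of $M\asymp r^k$ cells. Put $t=\tau/\sqrt M$, and declare each block *active* independently with probability $\beta$. We shall choose $\tau$ small, then $r$ large, and then $\beta$ small.

In an active block, draw an independent fair sign and propose to apply $\Phi_{\pm t}$, with this sign, in all its cells. Accept with probability $\min(1,J)$, where $J$ is the product of the Jacobians. This Metropolis kernel preserves the law of the positions [23]. Thus $\omega'$ has the law of $\omega$, even given the tiling and the set of active blocks. The cells are independent given $\eta$, so the rejection probability is at most
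$$\mathbb E|J-1|\le\big((1+Ct^2)^M-1\big)^{1/2}\le C\tau.$$

*Upper bound.* Fix an active block $\mathcal B$. The sum $\sum_{x\in\mathcal B}f_x\cdot\alpha_x$ is independent of the sign, so the first-order term would have mean zero if there were no rejections. Hence
$$\mathbb E\sum_{x\in\mathcal B}f_x\cdot h_x\le Ct\,\mathbb E\Big[\mathbb I_{\{\text{rejection}\}}\sum_{x\in\mathcal B}\chi_x\Big]+Ct^2M.$$
The averages $M^{-1}\sum_{x\in\mathcal B}\chi_x$ are uniformly integrable, and active blocks have intensity $\beta r^{-k}$. So (S.9) gives
$$\langle|R|\rangle\le\varepsilon(\tau)\,\beta r^{-k}\,\tau\sqrt M,\tag{S.12}$$
where $\varepsilon(\tau)\to0$ as $\tau\to0$, uniformly in $r$ and $\beta$.

*Lower bound.* Let $U,U'$ be the functions given by Lemma S.1 for the factor potentials of $\omega,\omega'$, and let $o$ be a corner of $\mathcal B$. Call a source $x$ of the path, lying in $\mathcal B$, *tame* if both values $V(y_x^\pm)$ are within $r^{5/4}$ of $U'(o)-U(o)$.

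The expected number of path sources in $\mathcal B$ that are not tame is $o(M)$ as $r\to\infty$, uniformly in $\beta$. Indeed, on average only $o(M)$ of them have a neighbour outside $\mathcal B$. For a target $y$ in $\mathcal B$, with nearest point $q$ of $o+\mathbb Z^k$, the difference $u(y)-U(q)$ is bounded in probability, and $\mathbb E|U(q)-U(o)|\le Cr$. The same two bounds hold for $\omega'$. Finally, each target has at most two neighbours on the path.

By uniform integrability, the sources that are not tame contribute $o(M)$ in mean to $\sum_{\mathcal B}|\alpha_x\cdot g_x|$. By (S.11) and the ergodic theorem, $M^{-1}\sum_{\mathcal B}\alpha_x\cdot g_x\to1$ in probability.

Since there is only one path, one finite piece $S_{\mathcal B}$ of it contains all the tame sources. We take it to run from the neighbour $y^-$ of the first one to the neighbour $y^+$ of the last one. Suppose that the proposal is accepted and that $S_{\mathcal B}$ meets no other active block. Then
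$$\Big|\sum_{x\in S_{\mathcal B}}g_x\cdot h_x\Big|=\tau\sqrt M\,(1+o_{\mathbb P}(1)).$$
The increment of $V$ along $S_{\mathcal B}$ is at most $2r^{5/4}$ in absolute value. This is $o(\sqrt M)$ because $k\ge3$. Summing (S.9) along the piece, we find that, apart from an event of small probability,
$$\sum_{x\in S_{\mathcal B}}|R_x|\ge\tau\sqrt M/2.\tag{S.13}$$

With $r$ now fixed, choose $\ell$ such that, with probability $0.9$, the part of the path between its first and last sources in $\mathcal B$, together with the two adjacent targets, stays within distance $\ell$ of $\mathcal B$. Then choose $\beta$ so small that, with probability $0.9$, no other active block is within distance $3\ell$ of $\mathcal B$.

At least half of the active blocks satisfy these two conditions and (S.13), and their pieces are disjoint. By mass transport, $\langle|R|\rangle\ge\beta r^{-k}\tau\sqrt M/4$. For small $\tau$ this contradicts (S.12). $\square$

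*End of the proof of Theorem 2.2.* Lemma S.2 provides an optimal coupling. If $\gamma$ is optimal, then $\mathbb E[\gamma\mid\omega]$ is an optimal factor with the same mark law. By Lemma S.3, all optimal couplings therefore share one mark law $\kappa$.

Now let $\gamma_0$ be cyclically monotone and of finite cost. Since the Poisson law is ergodic, almost every ergodic component of $(\omega,\gamma_0)$ is again such a coupling. Each component has mark law $\kappa$ by Lemma S.2, and hence so does $\gamma_0$.

Independence of $\lambda$ follows by dilation. Finally, if $(\mu\otimes\nu)(E)=0$, then a.s. no source–target pair has marks in $E$, so $\kappa(E)=0$. $\square$

### Proof of Theorems 2.4 and 1.1

Let $\psi$ be bounded and continuous on $\mathbb R^d\times\mathbb R^d$. Let $E_n$ be events determined by the samples and $\pi_n$, with probabilities bounded below along a subsequence. We show that, along a further subsequence,
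$$\mathbb E\Big[\int\psi\,d\pi_n\ \Big|\ E_n\Big]\to\int\psi\,d\pi_\infty.\tag{S.14}$$
Taking $E_n$ to be the whole space will show that $\pi_\infty$ is well defined. Taking $E_n$ to be an upper or lower deviation event for $\int\psi\,d\pi_n$ then gives convergence in probability. From now on we condition on $E_n$. This changes bounds on means of nonnegative variables by at most a constant factor.

Put $\epsilon=n^{-1/k}$. Let $\mathsf z$ be independent and uniform on a cube $D$ that contains the closure of $Z$ in its interior. Represent each sample point $x$ by
$$\big(s(x),\ (z(x)-\mathsf z)/\epsilon\big).$$
The samples become point processes $\xi_n,\eta_n$, and $n\pi_n$ becomes a doubly stochastic matrix $\gamma_n$, viewed as a measure on pairs. A given source has its position in $[0,1]^k$ with probability $1/(n|D|)$. Hence, for any function $f$ of the pairs of sample points,
$$\int f\,d\pi_n=|D|\ \mathbb E_{\mathsf z}\sum_{x\in\xi_n:\ a\in[0,1]^k}\ \sum_y\gamma_n(x,y)f(x,y).\tag{S.15}$$

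The numbers of points in bounded windows have bounded second moments. So $(\mathsf z,A_{\mathsf z},H_{\mathsf z},\xi_n,\eta_n,\gamma_n)$ is tight, with the vague topology on measures and with the matrices set to zero where they are undefined. Take a limit $(\mathsf z,A_{\mathsf z},H_{\mathsf z},\xi,\eta,\gamma)$. We check the hypotheses of Theorem 2.2, given $\mathsf z=z$.

*Stationarity.* Translating the positions by $h$ amounts to translating $\mathsf z$ by $-\epsilon h$. This changes its law by $o(1)$ in total variation. The limit is therefore stationary given $\mathsf z$.

*Poisson law.* By Lemma 2.1(1) and continuity of translations in $L^1$, the unconditioned processes converge to independent Poisson processes with intensities $m(z)\mu_z(ds)\,da$ and $m(z)\nu_z(dt)\,db$. The patterns around two independent copies of $\mathsf z$ are asymptotically independent. Thus the average over $\mathsf z$ of a bounded continuous local function of $(\mathsf z,\xi_n,\eta_n)$ converges in $L^2$ to its Poisson mean. Conditioning on $E_n$ does not affect a deterministic limit of this kind. Where $m(z)=0$, the limit configuration is empty.

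*No loss of mass.* By (2.4) and (B), $\mathbb E\int\bar c\,d\pi_n\le C\epsilon^2$. Lemma 2.1(4) and Markov's inequality give
$$\lim_{R\to\infty}\limsup_n\mathbb E\,\pi_n\{|z(x)-z(y)|>R\epsilon\}=0.$$
By (S.15) and its analogue for targets, all rows and columns of $\gamma$ sum to one.

*Finite cost.* The error in (2.1), evaluated at $\mathsf z$, tends to zero in probability. In the limit, a.s. no source and target have the same mark. By Lemma 2.1(2), the costs $\epsilon^{-2}\bar c$ of pairs in bounded windows therefore converge, jointly with the points, to the cost (2.2) defined by $\Lambda_z$. Fatou's lemma and (S.15) show that $\gamma$ has finite cost for $m$-a.e. $z$.

*Cyclical monotonicity.* Let $\varphi_n$ be an optimal 1-Lipschitz potential for $(P_n,Q_n)$, and put $\sigma_n(x,y)=\|x-y\|-\varphi_n(y)+\varphi_n(x)\ge0$. Then $\int\sigma_n\,d\pi_n\le\delta_n=o(\epsilon^2)$. By (S.15), the sum $\epsilon^{-2}\sum\gamma_n\sigma_n$ over a bounded window tends to zero in probability. For a cyclic list of pairs in this window whose weights stay bounded below,
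$$\sum_i\big[\bar c(x_i,y_{i+1})-\bar c(x_i,y_i)\big]=\sum_i\big[\sigma_n(x_i,y_{i+1})-\sigma_n(x_i,y_i)\big]\ge-o_{\mathbb P}(\epsilon^2).$$
Passing to the limit shows that $\gamma$ is cyclically monotone.

Theorem 2.2 now applies for $m$-a.e. $z$, and the conditional mark law of $\gamma$ is $\kappa_z$. In particular, $z\mapsto\kappa_z$ is measurable. We take $f=\psi$ in (S.15) and pass to the limit. This is justified by the Lipschitz continuity of $(s,z)\mapsto\rho_z(s)$, the bound on long pairs, and the uniform integrability of the counts. The limit is
$$\int m(z)\int\psi(\rho_z(s),\rho_z(t))\,d\kappa_z(s,t)\,dz.$$
This proves (S.14), and with it Theorem 2.4.

The measure $\pi_\infty$ has marginals $P,Q$ and is concentrated on $\{\bar c=0\}$, so it is an OT plan. Since $\kappa_z\ll\mu_z\otimes\nu_z$ and $\nu_z$ has no atoms, $\pi_\infty$ gives mass zero to every Borel graph. Together with Proposition 2.3(1), this proves Theorem 1.1. $\square$
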